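# A short proof of the rationality theorems for syntactic merging operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chacón and Pino Pérez defined three arbitration operators and three merging operators on programs with forward chaining. They determined which of their adaptations of the Liberatore–Schaerf and Konieczny–Pino Pérez postulates each operator satisfies. We give a short, self-contained proof of the whole classification. With the exception of fairness, all the positive statements follow from one lemma on models, and all the failures follow from the postulates that hold, without computing a revision. The failures are proved for any language with at least two atoms.

## 1 Introduction

In belief merging, several equally reliable sources may contradict each other, and a coherent view has to be extracted from them. This distinguishes it from belief revision [1], where the new information prevails. Merging operators are usually assessed through postulates, such as those of Liberatore and Schaerf for arbitration [8] and those of Konieczny and Pino Pérez for merging under integrity constraints [6]. See [7] for a survey.

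Belief change has also been studied in restricted languages, for instance merging in the Horn fragment [4,5]. Bezzazi, Janot, Konieczny and Pino Pérez [2] restricted the inference as well: their rank, hull and extended hull revisions act on sets of rules, and use only forward chaining. From each of these revisions, Chacón and Pino Pérez [3] built an arbitration operator and a merging operator. Their three theorems decide every postulate for the six resulting operators.

We prove all three theorems. The only earlier proof we know is that of [3]. We simplify it in two ways.

The first is to argue with *models*, that is, consistent sets of literals closed under the rules. This is the classical viewpoint of van Emden and Kowalski [10]. Revision by a consistent program $Q$ returns a model of $Q$, and this handles the three revisions at once, with no comparison between them. For fairness we keep the idea of [3, Lemma 2] that exceptional rules cannot fire. Exhibiting one model replaces the hierarchy of derived literals, the minimal counterexample and the two corollaries used there.

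The second is to deduce the failures from the postulates already verified. Seven postulates fail for all the operators concerned. We refute all seven with the facts $a$, $\neg b$ and the rules $a\to b$, $a\to\neg b$, and we never ask how an operator resolves a conflict. Only the failure of fairness for the two hull operators needs a revision to be computed, and the program being revised consists of two facts.

Section 2 recalls the revisions and proves the lemma. Section 3 treats arbitration and Section 4 treats merging under constraints. Section 5 draws a consequence of the proofs. From [2,3] we take the definitions, but we assume none of their results.

## 2 Preliminaries

Fix a finite set of atoms containing two distinct atoms $a,b$. Let $\mathit{Lit}$ be the set of atoms and negated atoms. An atom and its negation are *opposed*. A *rule* has the form $B\to l$, with *body* $B\subseteq\mathit{Lit}$ and $l\in\mathit{Lit}$. A literal, or *fact*, is identified with a rule with empty body. A *program* is a finite, possibly empty, set of rules. In particular, every set of literals is a program.

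A set $X\subseteq \mathit{Lit}$ is *closed under* a program $P$ if $l\in X$ whenever $B\to l$ is in $P$ and $B\subseteq X$. The set $C(P)$ of *forward chaining consequences* of $P$ is the smallest set that is closed under $P$ and that equals $\mathit{Lit}$ if it contains opposed literals. We call $P$ *consistent* if $C(P)\neq\mathit{Lit}$, and otherwise write $P\vdash\bot$. We say that $P$ is *consistent with* $Q$ if $P\cup Q$ is consistent. Finally, $P\vdash Q$ means $C(Q)\subseteq C(P)$.

**Definition 1 (Model).** A *model* of $P$ is a set of literals that is closed under $P$ and contains no opposed literals.

**Observation 1.** The following are immediate from the definitions.

- **(M1)** $P$ is consistent if and only if it has a model, and then $C(P)$ is its least model.
- **(M2)** The models of $P\cup Q$ are the common models of $P$ and $Q$. The intersection of a nonempty family of models of $P$ is a model of $P$.
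- **(M3)** A set of literals is consistent with $P$ if and only if it is contained in a model of $P$.

We now recall the revisions of [2], as presented in [3]. The stratification they use goes back to Pearl [9].

**Definition 2 (Exceptional rules).** A rule of $P$ is *exceptional* for $P$ if its body is not consistent with $P$. Put $P^0=P$, and let $P^{i+1}$ be the set of rules of $P^i$ that are exceptional for $P^i$. If $P$ is consistent and some $P^i$ is consistent with $Q$, let $K(P,Q)$ be the first such $P^i$. In all other cases let $K(P,Q)=\varnothing$.

In [3] this program is written $P_{\rho(P,Q)}$. Arbitration and merging depend only on the consequences of a revision, so we let $P*Q$ denote this set of consequences directly.

**Definition 3 (Rank, hull and extended hull revision).** Let $K=K(P,Q)$. Let $I=I(P,Q)$ be the family of the maximal programs $H$ such that $K\subseteq H\subseteq P$ and $H$ is consistent with $Q$. Put
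$$
P*_{rk}Q=C(K\cup Q),\qquad
P*_{h}Q=C\Big(\big(\textstyle\bigcap I\big)\cup Q\Big),\qquad
P*_{eh}Q=\bigcap_{H\in I}C(H\cup Q).
$$
If $Q$ is inconsistent, then $I$ is empty and all three values are $\mathit{Lit}$.

From now on $*$ stands for any of these three operators.

**Lemma 1.**

1. *If $Q$ is consistent, then $P*Q$ is a model of $Q$. Otherwise $P*Q=\mathit{Lit}$. In both cases $C(Q)\subseteq P*Q$.*
2. *If $P\cup Q$ is consistent, then $P*Q=C(P\cup Q)$.*

**Proof.** We may assume that $Q$ is consistent. Then $K$ is consistent with $Q$, so $I\ne\varnothing$. The set $P*Q$ is the intersection of the sets $C(H\cup Q)$, where $H$ ranges over $\{K\}$, $\{\bigcap I\}$ or $I$. Each such $H$ contains $K$ and is contained in a member of $I$. Hence each $C(H\cup Q)$ is a model of $Q$, and (M2) and (M1) give the first claim. If $P\cup Q$ is consistent, then $K=P$, so every $H$ equals $P$. ∎

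The next example will serve in both of the following sections.

**Example 1.** Let $A=\{a\}$, $R=\{a\to b\}$ and $R'=\{a\to\neg b\}$. Then
$$
C(R)=C(R')=\varnothing,\qquad C(A\cup R)=\{a,b\},\qquad C(A\cup R')=\{a,\neg b\}.
$$

## 3 Syntactic arbitration operators

In [3], the roles of conjunction and disjunction are played by
$$
P\odot Q=C(P\cup Q),\qquad P\oplus Q=C(P)\cap C(Q).
$$
Arbitration revises in both directions and keeps what is common:
$$
P\diamond Q=(P*Q)\cap(Q*P). \tag{1}
$$
The three revisions give the operators $\diamond_{rk}$, $\diamond_h$ and $\diamond_{eh}$. The postulates of [8], as adapted in [3], are the following.

- **(SA1)** $P\diamond Q=Q\diamond P$.
- **(SA2)** $P\diamond Q\subseteq P\odot Q$.
- **(SA3)** If $P\odot Q\nvdash\bot$, then $P\odot Q\subseteq P\diamond Q$.
- **(SA4)** $P\diamond Q\vdash\bot$ if and only if $P\vdash\bot$ and $Q\vdash\bot$.
- **(SA5)** If $C(P_1)=C(P_2)$ and $C(Q_1)=C(Q_2)$, then $P_1\diamond Q_1=P_2\diamond Q_2$.
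- **(SA6)** $P\diamond(Q_1\oplus Q_2)$ is one of $P\diamond Q_1$, $P\diamond Q_2$ and $(P\diamond Q_1)\oplus(P\diamond Q_2)$.
- **(SA7)** $P\oplus Q\subseteq P\diamond Q$.
- **(SA8)** If $P\nvdash\bot$, then $P\odot(P\diamond Q)\nvdash\bot$.

**Theorem 1** ([3, Theorem 1]). *For each of $\diamond_{rk}$, $\diamond_h$ and $\diamond_{eh}$, postulates SA1–SA4, SA7 and SA8 hold, while SA5 and SA6 both fail.*

**Proof.**

(SA1) Equation (1) is symmetric.

(SA2, SA3) If $P\cup Q$ is consistent, both terms in (1) equal $P\odot Q$ by Lemma 1. Otherwise $P\odot Q=\mathit{Lit}$, and there is nothing to prove.

(SA4, SA8) If $P$ is consistent, then $P\diamond Q$ is contained in $Q*P$, which is a model of $P$. By (M3), $P\diamond Q$ is consistent with $P$. This is SA8. By symmetry it also shows that $P\diamond Q$ is consistent as soon as one of $P,Q$ is. If neither is, both terms in (1) equal $\mathit{Lit}$.

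(SA5) By SA2 and SA3, we have $A\diamond R=\{a,b\}$ and $A\diamond R'=\{a,\neg b\}$, although $C(R)=C(R')$.

(SA6) Take $P=A$ and $Q_1=Q_2=R$. By SA2 and SA3, the three permitted values all equal $\{a,b\}$, whereas $A\diamond(R\oplus R)=A\diamond\varnothing=\{a\}$.

(SA7) Intersect the inclusions $C(Q)\subseteq P*Q$ and $C(P)\subseteq Q*P$. ∎

## 4 Merging programs

A *profile* $\Phi$ is a finite nonempty multiset of nonempty programs. We write $\bigcup\Phi$ for the union of its members and $\sqcup$ for multiset union. A *merging operator* assigns a set of literals $\Delta_P(\Phi)$ to each profile $\Phi$ and each program $P$, called the constraint. We abbreviate $\Delta_P(\{P_1,\dots,P_n\})$ to $\Delta_P(P_1,\dots,P_n)$.

The operators $\Delta^{rk}$, $\Delta^h$ and $\Delta^{eh}$ of [3] are obtained from the three revisions by
$$
\Delta_P(\Phi)=
\begin{cases}
C(P\cup\bigcup\Phi) & \text{if } P\cup\bigcup\Phi \text{ is consistent},\\[2pt]
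\bigcap_{Q\in\Phi}(Q*P) & \text{otherwise.}
\end{cases} \tag{2}
$$
The postulates of [6], as adapted in [3], are the following.

- **(FP0)** $\Delta_P(\Phi)\vdash P$.
- **(FP1)** If $P$ is consistent, so is $\Delta_P(\Phi)$.
- **(FP2)** If $P\cup\bigcup\Phi$ is consistent, then $\Delta_P(\Phi)=C(P\cup\bigcup\Phi)$.
- **(FP3)** If $C(P)=C(Q)$ and $C(P_i)=C(Q_i)$ for all $i$, then $\Delta_P(P_1,\dots,P_n)=\Delta_Q(Q_1,\dots,Q_n)$.
- **(FP4)** Let $P_1$ and $P_2$ be consistent programs such that $P_1\vdash P$ and $P_2\vdash P$. If $\Delta_P(P_1,P_2)$ is consistent with $P_1$, then it is consistent with $P_2$.
- **(FP5)** $\Delta_P(\Phi_1)\cup\Delta_P(\Phi_2)\vdash\Delta_P(\Phi_1\sqcup\Phi_2)$.
- **(FP6)** If $\Delta_P(\Phi_1)\cup\Delta_P(\Phi_2)$ is consistent, then $\Delta_P(\Phi_1\sqcup\Phi_2)\vdash\Delta_P(\Phi_1)\cup\Delta_P(\Phi_2)$.
- **(FP7)** $\Delta_P(\Phi)\cup Q\vdash\Delta_{P\cup Q}(\Phi)$.
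- **(FP8)** If $\Delta_P(\Phi)\cup Q$ is consistent, then $\Delta_{P\cup Q}(\Phi)\vdash\Delta_P(\Phi)\cup Q$.

FP4 expresses fairness, and it is the only postulate that separates the three operators. We begin with rank revision.

**Theorem 2** ([3, Theorem 2]). *For $\Delta^{rk}$, postulates FP0, FP1, FP2 and FP4 hold, while each of FP3 and FP5–FP8 fails.*

**Proof.**

(FP0, FP1, FP2) By (2), Lemma 1 and (M2), the set $\Delta_P(\Phi)$ is a model of $P$ if $P$ is consistent, and is $\mathit{Lit}$ otherwise. This gives FP0 and FP1. Postulate FP2 is the first line of (2).

(FP4) Let $Q$ be a consistent member of a profile $\Phi$, and suppose $Q\vdash P$. We show that $\Delta_P(\Phi)$ is contained in a model of $Q$. By (M3), the case $Q=P_2$ gives FP4.

In the first case of (2), $\Delta_P(\Phi)$ is itself a model of $Q$. In the second case it is contained in $Q*_{rk}P$. If $Q\cup P$ is consistent, this last set is $C(Q\cup P)$, a model of $Q$.

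If $Q\cup P$ is inconsistent, every rule of $K=K(Q,P)$ is exceptional for $Q$. By (M3), none of their bodies is contained in the model $C(Q)$, so none is contained in its subset $C(P)$. Thus $C(P)$ is a model of $K$ as well as of $P$, and (M1) gives
$$
Q*_{rk}P=C(K\cup P)\subseteq C(P)\subseteq C(Q),
$$
as required.

*The rest of the proof uses only FP0, FP1 and FP2.* The programs $A,R,R'$ are those of Example 1, and each explicit value of $\Delta$ below is dictated by FP2.

(FP3) We have $\Delta_A(R)=\{a,b\}$ and $\Delta_A(R')=\{a,\neg b\}$, although $C(R)=C(R')$.

(FP5) The set $\Delta_\varnothing(A)\cup\Delta_\varnothing(R)=\{a\}$ does not entail $\Delta_\varnothing(A,R)=\{a,b\}$.

(FP6) Each of the sets
$$
\Delta_\varnothing(A,R)\cup\Delta_\varnothing(R')=\{a,b\},\qquad
\Delta_\varnothing(A,R')\cup\Delta_\varnothing(R)=\{a,\neg b\}
$$
is consistent. Under FP6, the set $\Delta_\varnothing(A,R,R')$ would entail both, contrary to FP1.

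(FP7) The set $\Delta_\varnothing(R)\cup A=\{a\}$ does not entail $\Delta_A(R)=\{a,b\}$.

(FP8) Let $N=\{\neg b\}$. The set $\Delta_R(N)\cup A=\{a,\neg b\}$ is consistent, so under FP8 the set $\Delta_{R\cup A}(N)$ would entail $\neg b$. It entails $b$ by FP0. Since $R\cup A$ is consistent, this contradicts FP1. ∎

The instances used for FP3 and FP7 are two-atom versions of those in [3].

We turn to the two hull operators. The printed statement of [3, Theorem 3] lists FP4 both as satisfied and as violated. Its proof and the conclusion of that paper show that the first occurrence is a misprint for FP2, and we state the theorem accordingly.

**Theorem 3** ([3, Theorem 3]). *For $\Delta^h$ and $\Delta^{eh}$, postulates FP0, FP1 and FP2 hold, while each of FP3–FP8 fails.*

**Proof.** In the proof of Theorem 2, the choice of revision was used only for FP4. So it remains to refute FP4 when $*$ is $*_h$ or $*_{eh}$. Take
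$$
P=\{\neg b\to a\,;\ a\to b\},\qquad P_1=\{a\},\qquad P_2=\{a,\neg b\}.
$$
Both $P_i$ are consistent, and both entail $P$ because $C(P)=\varnothing$. By Lemma 1, $P_1*P=C(P_1\cup P)=\{a,b\}$.

A subset of $P_2$ is consistent with $P$ exactly when it omits $\neg b$. As $P_2$ has no exceptional rule, we get $K(P_2,P)=\varnothing$ and $I(P_2,P)=\{P_1\}$. Hence $P_2*P=\{a,b\}$ for both revisions. Therefore $\Delta_P(P_1,P_2)=\{a,b\}$, which is consistent with $P_1$ but not with $P_2$. ∎

## 5 Concluding remarks

The classification of [3] has been obtained from Lemma 1, the programs of Example 1 with one further fact, and a direct treatment of fairness. Since the refutations in Theorems 1 and 2 use only postulates, they apply beyond the six operators.

**Corollary 1.** *Suppose that the language has at least two atoms. Every map from pairs of programs to sets of literals that satisfies SA2 and SA3 violates both SA5 and SA6. Every merging operator, in the sense of Section 4, that satisfies FP0–FP2 violates each of FP3 and FP5–FP8.*

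Chacón and Pino Pérez suggested replacing (2) by another aggregation, such as majority, in order to gain rationality properties. For the list FP0–FP8, Corollary 1 shows that nothing can be gained while FP0–FP2 are kept: $\Delta^{rk}$ already satisfies every postulate of the list that is compatible with these three.

A related obstruction is known under classical entailment. There, the counterparts of FP6 and FP8 fail for all the Horn refinements of the distance-based operators studied in [4], although other Horn merging operators satisfy all the classical postulates [5]. With forward chaining and sets of literals as outputs, no choice of operator satisfies all of FP0–FP8.
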